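# Gradient Alignment Sets the Exponent: Long Steps for Directional and Zero-Order Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional and zero-order (ZO) methods move along sampled directions. Parfenov et al. (2026) propose to learn the sampling distribution in order to raise the alignment $C$, the expected squared cosine between the direction and the gradient. Their analysis converts alignment into the rate $O(1/(CT))$. We determine how far this rate can be improved on smooth convex functions by changing only the step sizes. For unbiased sampling, the optimal rate of a predetermined schedule is
$$(CT)^{-1-\Theta(\sqrt C)},$$
with absolute constants. The upper bound holds for every unbiased gradient estimator with multiplicative noise. Thus long steps give a polynomial speed-up at every noise level, without momentum or growing batches. The proof rests on a bound for the gradient at the last iterate that is valid for arbitrary step sizes. The lower bound also covers biased sampling and random schedules. For ZO descent with $K\le d/3$ Gaussian probes per step and $N$ function values, the optimal rate is $(d/N)^{1+\Theta(\sqrt{K/d})}$.

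## 1 Introduction

When a model is too large for backpropagation, the problem
$$\min_{x\in\mathbb R^d} f(x)$$
can be approached with forward evaluations alone [19]. As the finite-difference radius tends to zero, the basic method becomes Directional Gradient Descent (DGD):
$$x^{t+1}=x^t-\gamma_x^t\,\overline{v^t}\,\langle \overline{v^t},\nabla f(x^t)\rangle ,\qquad \overline v=v/\|v\|. \tag{1}$$

Parfenov et al. [23] study (1) through the *gradient alignment* $C^t=\langle\overline{v^t},\overline{\nabla f(x^t)}\rangle^2$. If its conditional mean is $C$ and $f$ is $L$-smooth, their Lemma 1 with $\gamma_x^t=1/L$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le \frac{2L\,(f(x^0)-f(x^*))}{CT}. \tag{2}$$
Isotropic directions have $C=1/d$. Their method LDSD samples $v^t\sim\mathcal N(\mu^t,\varepsilon^2I)$ and steers $\mu^t$ toward the gradient, with the aim of making $C$ a constant.

Suppose that this learning succeeds. Is a factor $1/C$ all that alignment contributes? Without convexity, the power of $T$ in (2) cannot be improved in high dimension, even with exact gradients [8]. With convexity and exact gradients, occasional long steps improve it [3, 10]. In (1), however, the noise is proportional to the gradient and may be much larger than it. A long step amplifies this noise. The next gradient is then larger, and so is the next noise.

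We show that this feedback can be controlled at every alignment, and that alignment determines the attainable power of $T$. Our contributions are the following.

- We bound the gradient at the last iterate of stochastic gradient descent on a smooth convex function, with no upper limit on the step sizes (Theorem 1).
- We construct a schedule, depending only on $L$, $C$ and $T$, with rate $O\big((CT)^{-1-\sqrt C/720}\big)$ (Theorem 2). For the function gap, a version that does not know $T$ has a gain of the same order in the exponent (Theorem 3).
- For $C\le1/4$, we prove that no predetermined schedule beats $(CT)^{-1-\frac2\pi\arcsin\sqrt C}$ (Theorem 4). In particular, (2) is optimal up to a constant as long as $\log(CT)=O(C^{-1/2})$, and no longer.
- We transfer both bounds to the estimator built from function values (Corollary 2).

## 2 Related Work

### 2.1 Direction sampling

Gaussian direction sampling is analysed in [20], and bounds in terms of alignment appear in [9, 23]. Lin, Song and Xu [17] ask how to divide a query budget among iterations. For the averaged Gaussian estimator with a constant step, their guarantee is best at one probe per step.

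Unbiased directional estimators satisfy the strong growth condition, under which SGD has the rate $O(1/(CT))$ [24]. Momentum gives $O(1/(CT)^2)$ for the convex function gap [11, 20, 26], at the price of a second vector. We keep the iteration (1). To our knowledge, no rate better than $1/T$ was known for it on general smooth convex functions at a fixed alignment $C<1$.

### 2.2 Acceleration by step sizes

With exact gradients, the silver schedule and its relatives attain the exponent $\log_2(1+\sqrt2)\approx1.2716$ [3, 10]. An anytime version is given in [27], and lower bounds in [16, 18]. Chebyshev steps can be ordered to tolerate additive perturbations on quadratics [1]. Recent work designs large-step schedules under additive stochastic noise [5, 6] and studies the batch sizes that long steps require [28]. We consider multiplicative noise of any size at a fixed cost per step.

Vasin and Gasnikov [25] obtain the exponent of our Theorem 4 for first-order methods under *adversarial* relative errors. Their bound does not extend to unbiased noise, where momentum attains exponent 2. The same exponent occurs in Halász's Markov-type inequality for polynomials with restricted zeros [12], which is the mechanism behind our lower bound. We give a direct proof that also yields the correct dependence on $CT$.

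The upper bound borrows several ideas. Lemma 1 is a form of the classical regularizing estimate for convex gradient flows [4, 7]. Comparing a discrete scheme with the flow through such estimates follows [21]. Geometric phases before the last iterate appear in [2, 15], and Volterra equations describe SGD on quadratics in [22]. Surrounding a long step with shorter schedules is a feature of [3, 13].

## 3 Schedule and Theoretical Analysis under the Directional Setup

### 3.1 Notation and Assumptions

Norms are Euclidean, and $\mathbb E_t$ conditions on everything that precedes the sampling at iteration $t$. We study
$$x^{t+1}=x^t-\gamma_t g^t, \tag{3}$$
where $x^0$ and the *schedule* $(\gamma_t)$ are fixed in advance.

**Assumption 1.** The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ has a minimizer $x^*$. We write $\Delta=f(x^0)-f(x^*)$ and $R=\|x^0-x^*\|$.

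**Assumption 3.** For some $C\in(0,1]$ and $\sigma\ge0$,
$$\mathbb E_t\, g^t=\nabla f(x^t),\qquad \mathbb E_t\|g^t\|^2\le \frac{\|\nabla f(x^t)\|^2+\sigma^2}{C}.$$

To connect (3) with (1), suppose that $\mathbb E_tC^t=C$. Put $g^t=\overline{v^t}\langle\overline{v^t},\nabla f(x^t)\rangle/C$ and $\gamma_t=C\gamma_x^t$. For every sampling distribution,
$$\mathbb E_t\langle g^t,\nabla f(x^t)\rangle=\|\nabla f(x^t)\|^2,\qquad \mathbb E_t\|g^t\|^2=\|\nabla f(x^t)\|^2/C. \tag{4}$$

Now let $v^t\sim\mathcal N(\mu^t,\varepsilon^2I)$, with $\mu^t$ collinear to $\nabla f(x^t)$ and $\|\mu^t\|/\varepsilon$ fixed. We call this a *collinear policy*. By rotational symmetry, $\mathbb E_tg^t$ is parallel to the gradient. Hence (4) gives Assumption 3 with $\sigma=0$.

Collinear policies include the target of the LDSD policy update and the baseline $\mu^t=0$. Uniform coordinate sampling also satisfies Assumption 3, with $C=1/d$.

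In Sections 3.2–3.4 we take $L=1$. The general case follows by applying the results to $f/L$. All proofs are in Appendix A.

### 3.2 Motivation

The proof of (2) needs each step to decrease $f$, which excludes long steps. We compare the iterates with gradient flow instead. Let $\Phi_s(y)$ be the solution at time $s$ of $\dot y=-\nabla f(y)$ started at $y$.

**Lemma 1.** *Under Assumption 1, each $\Phi_s$ is nonexpansive, and $f$ and $\|\nabla f\|$ do not increase along the flow. Moreover, for all $y,z$ and $s\ge0$,*
$$\big\|\Phi_s(y)-\big(z-s\nabla f(z)\big)\big\|^2+s^2\|\nabla f(\Phi_s(y))\|^2\le\|y-z\|^2+s^2\|\nabla f(z)\|^2. \tag{5}$$

We use both terms on the left. The first shows that a gradient step of any length increases the squared distance to a flow trajectory by at most its own squared displacement. The second shows that, after flow time $s$, a displacement of size $\ell$ adds at most $\ell^2/s^2$ to the squared gradient.

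A step $\gamma$ has expected squared displacement $\gamma^2\|\nabla f\|^2/C$. This suggests that a stretch of total step size $s$ can absorb one extra step of order $\sqrt C\,s$. Gaining a factor $1+\Theta(\sqrt C)$ at every scale changes the exponent by $\Theta(\sqrt C)$. The difficulty is that the stretches themselves contain long noisy steps, so errors may accumulate across scales.

### 3.3 Theoretical Algorithm

A *word* is a finite sequence of step sizes. We write $W^a$ for $a$ consecutive copies of $W$, $\overleftarrow W$ for its reversal, and $[\gamma]$ for a single step.

> **Algorithm 1: the block $B_n$.**
>
> 1. Set $\eta=\sqrt C/128$, $\varrho=4+\eta$ and $m=\lceil\eta^{-2}\rceil$.
> 2. Set $W_0=P_0=[1/m]^m$.
> 3. For $j=0,\dots,n-1$, set
> $$W_{j+1}=\overleftarrow{P_j}\,[\eta\varrho^j]\,P_j,\qquad P_{j+1}=W_0^{2^{j+1}}W_1^{2^{j}}\cdots W_j^{2}\,W_{j+1}.$$
> 4. Run (3) with the schedule $B_n=P_n\overleftarrow{P_n}$.

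We call the steps $1/m$ *short*, and the step $\eta\varrho^j$ a step of *level $j$*. Each step of level $j$ has a cool-down before it and a warm-up after it. These keep the steps of level $i\le j$ at a distance of at least $2^{j-i}\varrho^i$, measured in total step size. The factor $2^{j-i}$ makes the interaction between scales summable.

### 3.4 The dynamics of the gradient norm

For $-1\le u<t$, define
$$h(u,t)=h(t,u)=\Big(1+\sum_{u<i<t}\gamma_i\Big)^{-2}.$$
For $u\ge0$, let $q_u=\mathbb E\|x^{u+1}-x^u\|^2$.

**Theorem 1.** *Let Assumptions 1 and 3 hold with $L=1$, and let the steps be arbitrary positive numbers. Fix $z\in\mathbb R^d$ and put $q_{-1}=\|x^0-z\|^2$. Then, for every $t\ge0$,*
$$\mathbb E\|\nabla f(x^t)\|^2\le 2\|\nabla f(z)\|^2+32\sum_{u=-1}^{t-1}h(u,t)\,q_u. \tag{6}$$

**Intuition.** A displacement is forgotten at a rate set by the sum of *all* later steps, including the long ones. Since $q_u$ is bounded in terms of the gradient at $x^u$, inequality (6) is a closed linear recursion, although $f$ need not be quadratic.

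The next condition makes this recursion stable. For a schedule $\gamma_0,\dots,\gamma_{T-1}>0$, put $\gamma_{-1}=\gamma_T=+\infty$. Call the schedule *separated* if
$$\sum_{\substack{0\le u<T,\ u\ne t\\ \gamma_u\le\gamma_t}}\gamma_u^2\,h(u,t)\le 2^{-10}C\qquad\text{for all }t\in\{-1,\dots,T\}. \tag{7}$$

**Lemma 2.** *In the setting of Theorem 1, let the schedule be separated, with sum $S$. Then, for every $z$,*
$$\mathbb E\|\nabla f(x^T)\|^2\le4\|\nabla f(z)\|^2+\frac{64\|x^0-z\|^2}{(1+S)^2}+\sigma^2, \tag{8}$$
$$\sum_{u=0}^{T-1}q_u\le\|x^0-z\|^2+\frac{(1+S)^2}{256}\big(2\|\nabla f(z)\|^2+\sigma^2\big). \tag{9}$$

**Lemma 3.** *The block $B_n$ is separated, has sum $2\varrho^n$, and contains at most $2^{16}4^n/C$ steps. With $a_j=\lceil\varrho^j\rceil$, every prefix of*
$$B_\infty=B_0^{a_0}B_1^{a_1}B_2^{a_2}\cdots$$
*that ends at the end of a block is also separated.*

### 3.5 Convergence Guarantees

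We return to general $L$, dividing all steps by $L$. Put
$$p=\log_4\!\big(4+\sqrt C/128\big)\ \ge\ 1+\sqrt C/720 .$$

**Theorem 2.** *Under Assumptions 1–3, for every $T\ge1$ there is a schedule, depending only on $L,C,T$, such that*
$$\mathbb E\|\nabla f(x^T)\|^2\le\frac{2^{23}L\Delta}{(CT)^{p}}+\sigma^2 .$$
*If $\sigma=0$, then also*
$$\mathbb Ef(x^T)-f(x^*)\le \frac{2^{22}LR^2}{(CT)^p}.$$
*If $\sigma=0$ and $f$ is $L/\kappa$-strongly convex, then repeating one block achieves $\mathbb Ef(x^T)-f(x^*)\le\delta\Delta$ in $O(C^{-1}\kappa^{1/p}\log(1/\delta))$ steps, for any $\delta\in(0,1/2]$.*

Note that the long steps do not amplify the additive term $\sigma^2$. Repeating blocks of increasing order, as in [27], removes the dependence on the horizon.

**Theorem 3.** *Under Assumptions 1–3 with $\sigma=0$, the single schedule $B_\infty/L$ satisfies, for all $T\ge1$,*
$$\mathbb Ef(x^T)-f(x^*)=O\!\left(\frac{LR^2}{(CT)^{2p/(1+p)}}\right),\qquad \frac{2p}{1+p}\ge1+\frac{\sqrt C}{1500}.$$
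*The implied constant is absolute.*

### 3.6 Lower Bound

**Theorem 4.** *Let $C\le1/4$ and $\bar p=1+\frac2\pi\arcsin\sqrt C$. Fix $T\ge1$, $\kappa\ge1$, and a schedule of real numbers, which may be drawn at random in advance. There is $\lambda\in[L/\kappa,L]$ such that, on $f(x)=\frac\lambda2\|x\|^2$, every estimator satisfying (4) gives*
$$\mathbb E\|x^T\|^2\ge\exp\!\big(-216\,CT\kappa^{-1/\bar p}\big)\|x^0\|^2 .$$
*In particular, for $\kappa=(1+216CT)^{\bar p}$,*
$$\mathbb E\|\nabla f(x^T)\|^2\ge\frac{2L\Delta}{e\,(1+216CT)^{\bar p}},\qquad \mathbb Ef(x^T)-f(x^*)\ge\frac{LR^2}{2e\,(1+216CT)^{\bar p}} .$$

Returning a uniformly chosen iterate amounts to using a random schedule padded with zeros. The theorem therefore also covers the criterion in (2).

**Corollary 1.** *Consider DGD with a collinear policy of alignment $C\in(0,1]$. There are absolute constants $c_1,c_2>0$ such that, for all $T\ge1/C$,*
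$$c_1(CT)^{-1-2\sqrt C}\le\inf_{\gamma}\ \sup_{f,\,x^0}\ \frac{\mathbb E\|\nabla f(x^T)\|^2}{L\Delta}\le c_2(CT)^{-1-\sqrt C/720}.$$
*The infimum is over deterministic schedules. The supremum is over instances satisfying Assumptions 1 and 2 with $\Delta>0$.*

**Discussion.** Up to absolute constants, the best gain over (2) is $\exp\big(\Theta(\sqrt C\log(CT))\big)$. For isotropic directions, this stays bounded until $T$ is exponential in $\sqrt d$. For a collinear policy with constant alignment, it is a power of $T$ that does not depend on $d$.

For $C\le0.17$ we have $\bar p<\log_2(1+\sqrt2)$, so the silver exponent is unattainable even on quadratics. Theorem 4 also shows that, at low alignment, no predetermined schedule can replace momentum.

The upper bound needs unbiasedness, which (2) does not. It applies to the policy that LDSD aims for, and we make no claim for a mean that lags behind the gradient. The lower bound does not cover step sizes that adapt to the objective.

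## 4 Zero-order Framework

With $K$ independent probes $v_k\sim\mathcal N(0,I)$ and radius $\tau>0$, define
$$g^t=\frac1K\sum_{k=1}^K\frac{f(x^t+\tau v_k)-f(x^t-\tau v_k)}{2\tau}\,v_k. \tag{10}$$
This is the Gaussian baseline of [23]. Running $T$ steps uses $N=2KT$ function values.

**Corollary 2.** *Let $1\le K\le d/3$ and $N=2KT\ge d$. There are absolute constants $c_3,c_4,c_5>0$ with the following properties. Some schedule guarantees, under Assumptions 1 and 2,*
$$\mathbb E\|\nabla f(x^T)\|^2\le c_3\Big(L\Delta\,(d/N)^{1+c_4\sqrt{K/d}}+L^2\tau^2d^3\Big).$$
*For every schedule and every $\tau>0$, some convex $L$-smooth quadratic has*
$$\mathbb E\|\nabla f(x^T)\|^2\ge c_5\,L\Delta\,(d/N)^{1+\sqrt{K/d}} .$$

The constant-step guarantees of [17] favour $K=1$. Once the schedule is optimized, a sufficiently larger $K$ is polynomially better at the same budget, as $N\to\infty$ and with $\tau$ small enough. The effect stays bounded until $\log(N/d)$ exceeds order $\sqrt{d/K}$. This is consistent with the experiments in [23], where a few extra Gaussian probes did not help.

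## 5 Conclusion

On smooth convex functions, alignment affects both the constant and the exponent of directional descent. Every positive alignment permits polynomial acceleration by step sizes under unbiased sampling, and the optimal gain in the exponent has order $\sqrt C$. Our constants are not optimized, and we do not claim a speed-up at practical horizons. The exact exponent remains open, including whether it approaches the silver exponent as $C\to1$.

## Appendix A. Missing proofs

We take $L=1$ throughout. Under Assumptions 1 and 3, all second moments below are finite, by induction on $t$.

### A.1 Proof of Lemma 1

The flow exists for all times because $\nabla f$ is Lipschitz. Monotonicity of $\nabla f$ gives $\frac{d}{ds}\|\Phi_s(y)-\Phi_s(y')\|^2\le0$, so $\Phi_s$ is nonexpansive. Take $y'=\Phi_\delta(y)$, divide the distance by $\delta$, and let $\delta\to0$. This shows that the speed $\|\nabla f(\Phi_s(y))\|$ does not increase. Also $\frac d{ds}f(\Phi_s(y))=-\|\nabla f(\Phi_s(y))\|^2\le0$.

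Write $y_s=\Phi_s(y)$ and
$$\mathcal E(s)=\|y_s-z\|^2+2s\big(f(y_s)-f(z)\big)+s^2\|\nabla f(y_s)\|^2 .$$
This function is locally Lipschitz, and almost everywhere
$$\mathcal E'(s)=2\big[f(y_s)-f(z)-\langle\nabla f(y_s),y_s-z\rangle\big]+s^2\tfrac{d}{ds}\|\nabla f(y_s)\|^2\le0 .$$
Hence $\mathcal E(s)\le\|y-z\|^2$. Substitute $f(y_s)-f(z)\ge\langle\nabla f(z),y_s-z\rangle$ and add $s^2\|\nabla f(z)\|^2$ to both sides. This gives (5). ∎

### A.2 Proof of Theorem 1

**Proof sketch.** We start flow trajectories from iterates at geometrically decreasing distances from $t$. Consecutive trajectories are close, by the first term of (5). The second term then transfers a gradient bound from each trajectory to the next. This transfer has coefficient exactly 1, so no constant factor is lost per scale.

**Step I: following one trajectory.** Let $y$ be square integrable and known before the sampling at iteration $u$. By unbiasedness,
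$$\mathbb E_u\|x^{u+1}-\Phi_{\gamma_u}(y)\|^2=\|x^u-\gamma_u\nabla f(x^u)-\Phi_{\gamma_u}(y)\|^2+\gamma_u^2\big(\mathbb E_u\|g^u\|^2-\|\nabla f(x^u)\|^2\big).$$
Applying (5) with $x^u$ in place of $z$ gives
$$\mathbb E\|x^{u+1}-\Phi_{\gamma_u}(y)\|^2\le\mathbb E\|x^u-y\|^2+q_u. \tag{11}$$

**Step II: restarting the trajectory.** Let $\theta_u=\sum_{0\le i<u}\gamma_i$, and let $J\ge0$ be the largest integer with $2^J-1\le\theta_t$. For $0\le j\le J$, set
$$s_j=\theta_t-(2^j-1),\qquad t_j=\max\{0\le u\le t:\theta_u\le s_j\},\qquad Y_j(s)=\Phi_{s-\theta_{t_j}}(x^{t_j}).$$
Thus $t_0=t$ and $Y_0(s_0)=x^t$. Also set $t_{J+1}=-1$ and $Y_{J+1}(s)=\Phi_s(z)$. Define
$$z_j=Y_{j+1}(s_j),\qquad Q_j=\sum_{t_{j+1}\le u<t_j}q_u\qquad(0\le j\le J).$$

Iterating (11) along $Y_{j+1}$ gives $\mathbb E\|x^{t_j}-Y_{j+1}(\theta_{t_j})\|^2\le Q_j$. For $j=J$, the initial error is the term $q_{-1}$. Since $s_j\ge\theta_{t_j}$, nonexpansiveness yields
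$$\mathbb E\|Y_j(s_j)-z_j\|^2\le Q_j. \tag{12}$$

**Step III: transferring the gradient bound.** For $j\ge1$ we have $z_{j-1}=\Phi_{2^{j-1}}(Y_j(s_j))$. Apply (5) with reference point $z_j$, drop its first term, and use (12):
$$\mathbb E\|\nabla f(z_{j-1})\|^2\le\mathbb E\|\nabla f(z_j)\|^2+4^{1-j}Q_j .$$
At one end, $\|\nabla f(z_J)\|\le\|\nabla f(z)\|$. At the other, smoothness and (12) give $\mathbb E\|\nabla f(x^t)\|^2\le2\,\mathbb E\|\nabla f(z_0)\|^2+2Q_0$. Therefore
$$\mathbb E\|\nabla f(x^t)\|^2\le2\|\nabla f(z)\|^2+8\sum_{j=0}^J4^{-j}Q_j .$$

If $t_{j+1}\le u<t_j$, then $\theta_{u+1}>\theta_t-(2^{j+1}-1)$. For $j<J$ this follows from the maximality of $t_{j+1}$. For $j=J$ the right side is negative. Hence $4^{-j}\le4h(u,t)$, which proves (6). ∎

### A.3 Proof of Lemma 2

Put
$$H_t=\mathbb E\|\nabla f(x^t)\|^2+\sigma^2,\qquad F=2\|\nabla f(z)\|^2+\sigma^2,\qquad w_u=32\gamma_u^2/C .$$
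Assumption 3 gives $32q_u\le w_uH_u$ for $u\ge0$. Thus (6) becomes
$$H_t\le F+32q_{-1}h(-1,t)+\sum_{0\le u<t}w_u\,h(u,t)\,H_u. \tag{13}$$
Condition (7) says that $\sum_u w_uh(u,t)\le1/32$, over the same range of $u$ as in (7).

**Step I: a convolution bound.** Let $s<u<t$ with $\gamma_u\le\min(\gamma_s,\gamma_t)$. Write $a=h(s,u)^{-1/2}$ and $b=h(u,t)^{-1/2}$. Condition (7) at $s$ implies $\gamma_u\le a/32$, so
$$h(s,t)^{-1/2}=a+b+\gamma_u-1\le\sqrt2\,(a+b).$$
Consequently
$$\frac{h(s,u)h(u,t)}{h(s,t)}\le2\Big(\frac1a+\frac1b\Big)^2\le4\big(h(s,u)+h(u,t)\big).$$
Summing over all such $u$, and using (7) at $s$ and at $t$, gives
$$\sum_u h(s,u)\,w_u\,h(u,t)\le\tfrac14h(s,t). \tag{14}$$

**Step II: sums over chains.** A *chain* is a nonempty sequence $\pi=(u_1<\dots<u_\ell)$ in $\{0,\dots,T-1\}$. Its weight is
$$\omega(\pi)=\prod_{i\le\ell} w_{u_i}\prod_{i<\ell}h(u_i,u_{i+1}).$$
Define three sums.

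- $V(s,t)=h(s,t)+\sum_\pi h(s,u_1)\,\omega(\pi)\,h(u_\ell,t)$, over chains strictly between $s$ and $t$ whose steps are at most $\min(\gamma_s,\gamma_t)$.
- $U^-(t)=1+\sum_\pi\omega(\pi)\,h(u_\ell,t)$, over chains to the left of $t$ whose steps are at most $\gamma_t$.
- $U^+(t)=1+\sum_\pi h(t,u_1)\,\omega(\pi)$, over chains to the right of $t$ whose steps are at most $\gamma_t$.

Split each chain at the first index $u$ where its step is largest. Both remaining parts, which may be empty, have steps at most $\gamma_u$. Hence
$$V(s,t)\le h(s,t)+\sum_uV(s,u)\,w_u\,V(u,t),$$
with $u$ ranging as in (14). Induction on $t-s$ and (14) give $V(s,t)\le2h(s,t)$.

The same splitting gives
$$U^-(t)\le1+\sum_{0\le u<t,\ \gamma_u\le\gamma_t}U^-(u)\,w_u\,V(u,t).$$
By induction on $t$, the right side is at most $1+4/32$, so $U^-\le2$. By symmetry, $U^+\le2$.

Finally, split an unrestricted chain in the same way. Since $h(u,T)\ge(1+S)^{-2}$, condition (7) at $T$ gives
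$$\sum_\pi\omega(\pi)\le\sum_uU^-(u)\,w_u\,U^+(u)\le4\sum_uw_u\le\frac{(1+S)^2}8 .$$

**Step III: unrolling the recursion.** Since $\gamma_{-1}=\gamma_T=\infty$, the sums $V(-1,T)$, $U^-(T)$ and $U^+(-1)$ run over all chains. Unrolling (13) gives
$$H_T\le F\,U^-(T)+32q_{-1}V(-1,T)\le2F+\frac{64q_{-1}}{(1+S)^2}.$$
Subtracting $\sigma^2$ proves (8). It also gives
$$32\sum_{u\ge0}q_u\le\sum_{u\ge0}w_uH_u\le F\sum_\pi\omega(\pi)+32q_{-1}\big(U^+(-1)-1\big),$$
which proves (9). ∎

### A.4 Proof of Lemma 3

**Sum and length.** As a multiset, $P_{j+1}$ consists of four copies of $P_j$ and one step $\eta\varrho^j$. By induction, $P_j$ has sum $\varrho^j$ and contains $4^j(m+\frac13)-\frac13$ steps. Since $2(m+\frac13)\le4\eta^{-2}=2^{16}/C$, the claims on the sum and length of $B_n$ follow.

**Distances.** By the distance between two indices we mean the sum of the steps strictly between them. Every $W_j$ is a palindrome, and $W_j$ and $P_j$ contain only levels below $j$. The steps of level $i$ are the centres of disjoint copies of $W_{i+1}$. Any two of them are therefore at distance at least $2\varrho^i$.

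Fix $t$ in (7). We claim that there are numbers $M_i\ge1$, with $\sum_i1/M_i\le2$, such that every step of level $i$ counted in (7) is at distance at least $M_i\varrho^i$ from $t$.

- If $t$ is short, no such step is counted, because $1/m<\eta$.
- If $t$ has level $j$, the word read outward from $t$ on either side begins with $P_j$. For $i\le j$, its prefix $W_0^{2^j}\cdots W_i^{2^{j-i}}$ has sum $2^{j-i}\varrho^i$ and contains no step of level $i$. Take $M_i=2^{j-i}$.
- The same argument, with $j=n$, applies at both endpoints of $B_n$. It also applies at the right endpoint of a prefix of $B_\infty$ ending in $B_n$.
- At the left endpoint of $B_\infty$, level $i$ first appears after $B_i^{a_i}$, whose sum is at least $2^i\varrho^i$. Take $M_i=2^i$.

**Verification of (7).** Counting both sides of $t$, level $i$ contributes at most
$$2\eta^2\sum_{l\ge0}(M_i+2l)^{-2}\le3\eta^2/M_i .$$
On each side, the $l$-th short step, counted from $l=0$, is at distance at least $l/m$. The short steps therefore contribute at most
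$$2\sum_{l\ge0}(m+l)^{-2}\le4/m\le4\eta^2.$$
The total is at most $10\eta^2\le2^{-10}C$. ∎

### A.5 Proof of Theorem 2

Consider a separated schedule with sum $S$. Let $s=(1+S)/4$, and let $z$ minimize $f(z)+\|z-x^0\|^2/(2s)$. Then $x^0-z=s\nabla f(z)$, and convexity gives $\Delta\ge f(x^0)-f(z)\ge s\|\nabla f(z)\|^2$. Hence
$$\|\nabla f(z)\|^2\le\Delta/s,\qquad\|x^0-z\|^2\le s\Delta. \tag{15}$$
Substituting in (8) yields
$$\mathbb E\|\nabla f(x^T)\|^2\le\frac{32\Delta}{1+S}+\sigma^2. \tag{16}$$

Now let $\sigma=0$ and $z=x^*$. Inequality (11) with $y=x^*$, together with (9), gives $\mathbb E\|x^T-x^*\|^2\le2R^2$. By (8), convexity and the Cauchy–Schwarz inequality,
$$\mathbb E\|\nabla f(x^T)\|^2\le\frac{64R^2}{(1+S)^2},\qquad\mathbb Ef(x^T)-f(x^*)\le\frac{12R^2}{1+S}. \tag{17}$$

If $CT\ge2^{16}$, use $B_n$ for the largest $n$ with $2^{16}4^n\le CT$, followed by zero steps. Then $4^n\ge2^{-18}CT$. Since $\varrho=4^p$ and $p<1.002$,
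$$S=2\cdot4^{np}\ge2^{-18}(CT)^p .$$
If $CT<2^{16}$, use only zero steps. The empty schedule is separated, and $1+S=1\ge2^{-18}(CT)^p$. In both cases (16) and (17) give the first two claims.

If $f$ is $1/\kappa$-strongly convex, then $f-f(x^*)\le\frac\kappa2\|\nabla f\|^2$. By (16), a block with $S\ge32\kappa$ halves the gap in conditional expectation. The smallest such block has $O(\kappa^{1/p}/C)$ steps. ∎

### A.6 Proof of Theorem 3

Let iteration $T$ lie in a copy of $B_j$ that starts at iteration $b$. Let $\theta$ be the sum of the steps before $b$. For $j\ge1$ we have $\theta\ge2\varrho^{2(j-1)}$. Hence, for all $j\ge0$,
$$1+\theta\ge\varrho^{2j}/9,\qquad(1+2\varrho^j)^2\le81(1+\theta).$$
By Lemma 3, the bounds (17) hold at $x^b$ with $S=\theta$.

Let $y$ be obtained by running the flow from $x^b$ for time $\sum_{b\le u<T}\gamma_u$. Apply (9) to the current block, conditionally on its past and with $z=x^b$. Together with (11), this gives
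$$\mathbb E\|x^T-y\|^2\le\frac{(1+2\varrho^j)^2}{128}\,\mathbb E\|\nabla f(x^b)\|^2\le\frac{41R^2}{1+\theta}.$$

Smoothness and $\|\nabla f(y)\|^2\le2(f(y)-f(x^*))$ imply
$$f(x^T)-f(x^*)\le2\big(f(y)-f(x^*)\big)+\|x^T-y\|^2.$$
Since $f(y)\le f(x^b)$, we obtain
$$\mathbb Ef(x^T)-f(x^*)\le\frac{65R^2}{1+\theta}\le585R^2\varrho^{-2j}.$$

Finally, $CT\le2^{16}\sum_{i\le j}a_i4^i\le2^{18}(4\varrho)^j$. As $\varrho=4^p$, this gives $\varrho^{2j}\ge(2^{-18}CT)^{2p/(1+p)}$. ∎

### A.7 Proof of Theorem 4

Put
$$r=\sqrt C\le\tfrac12,\qquad\alpha=1/\bar p\in[\tfrac34,1),\qquad\psi(u)=\log(1-2ru+u^2).$$
Since $\frac2\pi\arcsin r\le r$, we have $1-\alpha\le r$. On $f(x)=\frac\lambda2\|x\|^2$, identity (4) gives
$$\mathbb E_t\|x^{t+1}\|^2=\big(1-2\gamma_t\lambda+\gamma_t^2\lambda^2/C\big)\|x^t\|^2=e^{\psi(\gamma_t\lambda/r)}\|x^t\|^2. \tag{18}$$

Define a measure on $[1/\kappa,1]$ by
$$\nu=\tfrac12\kappa^\alpha\,\delta_{1/\kappa}+r\lambda^{-\alpha-1}\,d\lambda+3\,\delta_1,$$
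where $\delta_\lambda$ is a unit point mass. We will show that
$$\int\psi(a\lambda)\,d\nu(\lambda)\ge-108\,C\qquad\text{for every }a\in\mathbb R. \tag{19}$$
If $a\le0$ or $a\ge2r\kappa$, the integrand is nonnegative. Assume therefore that $0<a<2r\kappa$.

**Step I: the whole half-line.** For $|\arg\zeta|<\pi$, integration by parts and Euler's beta integral give
$$\int_0^\infty u^{-\alpha-1}\log(1+\zeta u)\,du=\frac{\pi\zeta^\alpha}{\alpha\sin\pi\alpha}. \tag{20}$$
Take $\zeta=e^{i(\pi/2+\arcsin r)}=e^{i\pi\bar p/2}$. Then $\log|1+\zeta u|^2=\psi(u)$ and $\zeta^\alpha=i$. Taking real parts and rescaling gives
$$r\int_0^\infty\lambda^{-\alpha-1}\psi(a\lambda)\,d\lambda=0. \tag{21}$$
It remains to compare the two tails of this integral with the two atoms of $\nu$.

**Step II: the lower tail.** Let $b=a/\kappa$ and $\xi=2rb-b^2\in(0,\frac14]$. For $0\le y\le1$ we have $\psi(by)\le b^2y^2-2rby\le-\xi y$. Also $\psi(b)=\log(1-\xi)\ge-2\xi$. Thus
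$$r\int_0^{1/\kappa}\lambda^{-\alpha-1}\psi(a\lambda)\,d\lambda\le-\frac{r}{1-\alpha}\,\kappa^\alpha\xi\le\tfrac12\kappa^\alpha\psi(a/\kappa). \tag{22}$$

**Step III: the upper tail.** Let $I=r\int_1^\infty\lambda^{-\alpha-1}\psi(a\lambda)\,d\lambda$. We use the decomposition
$$\psi(u)=\log(1+u^2)+\log\Big(1-\frac{2ru}{1+u^2}\Big),\qquad0\le\frac{2ru}{1+u^2}\le\frac12\quad(u\ge0).$$

Suppose that $a\ge2$. Then $\psi(a)\ge\log3$. For $\lambda\ge1$ we have $\psi(a\lambda)\le\psi(a)+\log2+2\log\lambda$. Hence
$$I\le\frac12\Big(\frac{\psi(a)+\log2}{\alpha}+\frac2{\alpha^2}\Big)\le\frac23\psi(a)+2.25\le3\psi(a).$$

Suppose that $a\le2$. Use $\psi(u)\le\log(1+u^2)$ and (20) with $\zeta=i$ to get
$$I\le\frac{\pi\,ra^\alpha}{\alpha\sin(\pi\alpha/2)}\le5ra^\alpha\le8r(a+r).$$
The last inequality uses $a^\alpha\le r^{\alpha-1}(a+r)$ and $r^{\alpha-1}\le r^{-r}\le e^{1/e}$. The decomposition also gives $\psi(a)\ge a^2/3-4ra$. Therefore
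$$I-3\psi(a)\le20ra-a^2+8r^2\le108r^2.$$

In both cases $I\le3\psi(a)+108C$. Together with (21) and (22), this proves (19).

**Step IV: averaging.** The mass of $\nu$ is at least $\kappa^\alpha/2$. Let $\bar\nu$ be its normalization. For every realization of the schedule, Jensen's inequality and (19) give
$$\int\exp\Big(\sum_{t<T}\psi(\gamma_t\lambda/r)\Big)\,d\bar\nu(\lambda)\ge\exp\big(-216\,CT\kappa^{-\alpha}\big).$$
Average over the schedule, and choose $\lambda$ at which the averaged integrand is at least the right side. Identity (18) proves the first claim. The other two follow from $\lambda\ge1/\kappa$, $\|\nabla f(x)\|^2=2\lambda f(x)$ and $f(x)=\frac\lambda2\|x\|^2$. ∎

### A.8 Proof of Corollary 1

The upper bound is Theorem 2. For $C\le1/4$, the lower bound follows from Theorem 4, since $\bar p\le\min(4/3,\,1+\sqrt C)$.

For $C>1/4$, put $P(\lambda)=\prod_{t<T}(1-\gamma_t\lambda)$. The first equality in (18) holds for every $C\le1$ and gives
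$$\mathbb E\|\nabla f(x^T)\|^2\ge2\lambda P(\lambda)^2\Delta.$$
Bernstein's inequality [14] states that a polynomial $Q$ of degree at most $n$ satisfies $|Q'(0)|\le n\max_{[-1,1]}|Q|$. Applying it to $Q(y)=yP(y^2)$ gives
$$\max_{0\le\lambda\le1}\lambda P(\lambda)^2\ge(2T+1)^{-2}\ge(12CT)^{-2}.$$
Since $1+2\sqrt C>2$ and $CT\ge1$, the claim follows. ∎

### A.9 Proof of Corollary 2

Let $f_\tau(x)=\mathbb Ef(x+\tau v)$ with $v\sim\mathcal N(0,I)$. This function is convex and 1-smooth, and $\|\nabla f_\tau-\nabla f\|\le\tau\sqrt d$. Gaussian integration by parts shows that (10) is unbiased for $\nabla f_\tau(x^t)$.

Put $C_0=K/(d+K+1)$. For every vector $y$,
$$\mathbb E\Big\|\frac1K\sum_kv_k\langle v_k,y\rangle\Big\|^2=\frac{(d+2)+(K-1)}K\,\|y\|^2=\frac{\|y\|^2}{C_0}. \tag{23}$$

Each difference quotient in (10) is within $\tau\|v_k\|^2/2$ of $\langle v_k,\nabla f(x^t)\rangle$, and $\mathbb E\|v_k\|^6\le(d+4)^3$. With $\sigma=\tau(d+4)^{3/2}$, Minkowski's inequality gives
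$$\big(\mathbb E_t\|g^t\|^2\big)^{1/2}\le\frac{\|\nabla f(x^t)\|}{\sqrt{C_0}}+\frac\sigma2\le\frac{\|\nabla f_\tau(x^t)\|+\sigma}{\sqrt{C_0}}.$$
Thus Assumption 3 holds for $f_\tau$ with $C=C_0/2$.

Take the schedule of Theorem 2. Apply (8), which needs no minimizer, to $f_\tau$, using the point $z$ constructed for $f$ in (15). Replacing $\nabla f_\tau$ by $\nabla f$ on both sides yields
$$\mathbb E\|\nabla f(x^T)\|^2=O\Big(\frac{\Delta}{(CT)^p}+\tau^2d^3\Big).$$
Since $C=\Theta(K/d)$ and $CT=\Theta(N/d)$, this is the upper bound.

On quadratics the difference quotients are exact. By (23), identity (4) then holds with $C=C_0\le\min(1/4,\,K/d)$. Theorem 4 gives the lower bound. ∎
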